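# The CLuP-SK landscape is convex in the squared radius, yet has exponentially many local minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the zero-field Sherrington–Kirkpatrick (SK) model with soft spins $m_i\in(-1,1)$ and ask whether its limiting free energy is concave in the self-overlap $q=\frac1n\sum_i m_i^2$. We prove that it is strictly concave at every temperature, including zero, whenever the single-spin potential is a continuous convex function of $m_i^2$. This covers the box constraint, the logarithmic barrier and the quartic double well on a bounded interval. For all such models the self-overlap concentrates and cannot jump as the parameters vary. Convexity in $m_i$ is not enough: every $\ell_1$ penalty destroys the concavity at zero temperature.

The question comes from Stojnic's Controlled Loosening-up (CLuP) algorithm, whose success was linked to numerically observed unimodality of two radial profiles of its loss. We prove that both limiting profiles are strictly convex in the squared radius for every positive value of the homotopy parameter. We then show that, once this parameter exceeds a constant, the loss itself has with high probability exponentially many local minima near any given energy between $0.745$ and the ground state energy $P_*$. That interval is nonempty by the closed form bound $P_*\ge\Gamma(3/4)/(\sqrt\pi\,\Gamma(5/4))=0.7627\ldots$

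**Index Terms: SK model; CLuP algorithm; Self-overlap; Parisi formula; Loss landscape.**

## 1 Introduction

Let $G\in\mathbb R^{n\times n}$ have independent standard normal entries and put $W=(G+G^T)/\sqrt{2n}$. We write $\langle\cdot\rangle$ for an average over the $n$ coordinates. For $m\in[-1,1]^n$ set
$$
h(m)=\frac{m^TWm}{2n},\qquad q(m)=\langle m^2\rangle .
$$
The ground state energy of the SK model [1] is
$$
P_*=\lim_{n\to\infty}\mathbb E\max_{\sigma\in\{\pm1\}^n}h(\sigma)\approx0.763 .
$$

Stojnic [2] reported that a simple barrier method comes very close to this value in simulations. In the coordinates $m=\sqrt n\,\mathbf x$, his CLuP-SK algorithm runs gradient descent on
$$
f_t(m)=-t\sqrt{q(m)}-\log S(m)+\langle B(m)\rangle,\tag{1}
$$
$$
S(m)=h(m)-\lambda q(m)+\kappa,\qquad B(m)=-\log(1-m^2),
$$
while $t$ is gradually increased. The published constants are $\lambda=0.9$ and $\kappa=0.155$. The loss is $+\infty$ outside $\{m\in(-1,1)^n:S(m)>0\}$.

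To study the landscape, [2] minimizes the loss over each sphere $q(m)=r^2$ and evaluates the resulting function of $r$ numerically. No spurious minimum appears for any tested $t$.

This is not automatic. For the closely related Ghatak–Sherrington model [3], with spins in $\{-1,0,1\}$, two distinct radii are predicted to compete and to produce a first-order transition. So we ask which property of the spins rules out such a competition, and whether its absence says anything about the local minima of (1).

A simple case suggests a candidate. Suppose the spins carry a potential $v(m_i^2)$ with $v$ convex. Without couplings, the best value at self-overlap $q$ is $-v(q)$, which is concave. The random term $h$ has no concavity in the variables $m_i^2$. We show that the concavity in $q$ nevertheless survives couplings of any strength.

## 2 Soft-spin SK model: preliminaries and prior work

Call a potential $V(m)=v(m^2)$ **admissible** if $v:[0,1)\to\mathbb R$ is continuous and convex. Such a $v$ is bounded below. Examples are $V=0$, $V=aB$ and $V=a(m^2-b)^2$ with $a\ge0$. Any bounded symmetric interval of spin values reduces to $(-1,1)$ by rescaling.

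For $q\in(0,1)$ and $0<\beta<\infty$, the free energy at self-overlap $q$ is
$$
F_\beta(q;V)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac1{\beta n}\,\mathbb E\log\int_{|q(m)-q|\le\epsilon}e^{\beta n(h(m)-\langle V(m)\rangle)}\,dm ,\tag{2}
$$
with $m$ ranging over $(-1,1)^n$. Its ground state version is
$$
F_\infty(q;V)=\lim_{n\to\infty}\mathbb E M_n(q;V),\qquad M_n(q;V)=\sup_{q(m)=q}\big(h(m)-\langle V(m)\rangle\big).\tag{3}
$$
The CLuP-SK model of [2] is $\xi(r)=F_\infty(r^2;0)$, with $\xi(0)=0$ and $\xi(1)=P_*$. Its two radial profiles are
$$
p_t(r)=-tr-\log\big(\xi(r)-\lambda r^2+\kappa\big),\qquad \bar p_t(r)=\lim_{n\to\infty}\ \inf_{q(m)=r^2}f_t(m).\tag{4}
$$
The first omits the barrier $B$. The second, a limit in probability, is the profile of the full loss. The limits in (3) and (4) are shown to exist below. Throughout we assume
$$
\lambda\ge0,\qquad\kappa>0,\qquad\lambda-\kappa<P_* .\tag{5}
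$$
Proposition 2 verifies this for the published constants.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We use three standard facts. First, $\mathbb E\|W\|\to2$ and $\|W\|\le3$ w.h.p. Second, on the cube,
$$
|h(m)-h(m')|\le\|W\|\,\langle(m-m')^2\rangle^{1/2}.\tag{6}
$$
Third, suprema and normalized log-integrals as in (2)–(3) are $(2n)^{-1/2}$-Lipschitz in $G$, so they concentrate around their means.

### 2.1 Prior work

***Theoretical limits:*** Parisi's formula [4] was proved by Guerra [5] and Talagrand [6]. Panchenko [7, 8] extended it to bounded spins, where the free energy is a supremum over $q$ of an infimum. The formula does not say whether the maximizing $q$ is unique. H.-B. Chen [9] proved that the self-overlap concentrates once a correction, here $-\beta q^2/4$, is added to the energy. That correction changes the model and diverges at zero temperature. We know of no earlier concavity theorem for the uncorrected low temperature model.

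***Algorithmic aspects:*** Montanari [10], El Alaoui, Montanari and Sellke [11], and Jekel, Sandhu and Shi [12] approach $P_*$ in polynomial time under a full support condition on the Parisi measure. That condition has since been established by Lopatto [13] and H.-B. Chen [14], and [15] gives a running time polynomial in the accuracy. These works do not treat the loss (1), and we do not use full support. One-flip local optima on the discrete cube are counted in [16].

***Related techniques:*** Our hypothesis is in the spirit of the class of Ellis, Monroe and Newman [17] for the GHS inequality in ferromagnets. Inequalities of GHS type are propagated along the Parisi equation in [13]. Lemma 1 combines a moment inequality of Borell [18] with the ultra log-concavity viewpoint of Nayar and Oleszkiewicz [19], and we do not claim it as new.

### 2.2 Our contributions

- For every admissible $V$ and every $\beta\in(0,\infty]$, the function $F_\beta(\cdot;V)$ is strictly concave (Theorem 2). The self-overlap therefore concentrates and never jumps (Corollary 1).
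- At $\beta=\infty$, concavity fails for $V=L|m|$ with any $L>0$ (Proposition 1).
- Under (5), both profiles (4) are strictly convex in $r^2$ for every $t>0$ (Theorem 3).
- Under (5) and for large $t$, the loss has exponentially many local minima near each positive energy in $(\lambda-\kappa,P_*)$ (Theorem 4).

The last result concerns the existence of local minima. It does not say that the algorithm of [2] ends in one of them.

## 3 Connecting the CLuP-SK model and the Parisi formula

We run the Parisi equation in the direction of its solution, starting from the single-spin end. One choice of parameters then gives an upper bound at all self-overlaps at once.

Fix $\beta<\infty$. Let $\nu\in\mathbb R$, and let $g:[0,\infty)\to[0,\beta]$ be a nonincreasing step function with finitely many steps. Define
$$
\phi(0,y)=\frac1\beta\log\int_{-1}^1e^{\beta(my-V(m)-\nu m^2/2)}\,dm,\qquad \partial_s\phi=\tfrac12\big(\phi_{yy}+g(s)\phi_y^2\big).
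$$
On an interval where $g$ is constant, this means
$$
\phi(s+d,y)=\frac1g\log\mathbb E\,e^{g\phi(s,\,y+\sqrt d Z)},\qquad Z\sim N(0,1),\tag{7}
$$
read as $\mathbb E\phi(s,y+\sqrt dZ)$ if $g=0$. Each $\phi(s,\cdot)$ is smooth, even, convex and $1$-Lipschitz. Set
$$
\mathcal P_{\nu,g}(q)=\phi(q,0)+\frac{\nu q}2-\frac12\int_0^q(q-s)g(s)\,ds .\tag{8}
$$

**Theorem 1 (Panchenko [7, 8]).** *Let $V$ be even, continuous and bounded below on $(-1,1)$. For $q\in(0,1)$ and $\beta<\infty$, replacing $\limsup$ by $\liminf$ does not change (2), and*
$$
F_\beta(q;V)=\inf_{\nu,g}\mathcal P_{\nu,g}(q).
$$

This is the constrained formula of [8] for one-dimensional spins with law proportional to $e^{-\beta V}dm$. The usual order parameter is $\tau\mapsto g(q-\tau)/\beta$.

### 3.1 An invariant of the Parisi recursion

**Lemma 1.** *Let $\rho\ge0$ be log-concave on $[0,\infty)$. Suppose that $\Lambda(y)=\int_{\mathbb R}e^{yz}\rho(z^2)\,dz$ is positive and finite for all $y$. Then $u\mapsto\log\Lambda(\sqrt u)$ is concave.*

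*Proof.* Put $a_k=\Gamma(k+\frac12)^{-1}\int_0^\infty x^{k-1/2}\rho(x)\,dx$. The duplication formula gives
$$
\Lambda(\sqrt u)=\sqrt\pi\sum_{k\ge0}\frac{a_k(u/4)^k}{k!}.
$$

We first show that $a_{k+1}a_{k-1}\le a_k^2$ for $k\ge1$. Choose $\rho_0(x)=Ce^{-bx}$ with the same $a_{k-1}$ and $a_k$ as $\rho$. Its coefficients form a geometric sequence, so we may assume that $\rho$ and $\rho_0$ differ on a set of positive measure.

By log-concavity, $\{\rho>\rho_0\}$ is an interval with endpoints $x_1<x_2$. Here $x_2<\infty$, since otherwise $x^{k-3/2}(x-x_1)(\rho-\rho_0)$ would be nonnegative with zero integral. Integrating
$$
x^{k-3/2}(x-x_1)(x-x_2)(\rho-\rho_0)\le0
$$
gives $\int x^{k+1/2}(\rho-\rho_0)\le0$, which is the claim.

Now $\frac d{du}\log\Lambda(\sqrt u)=\frac14\mathbb E[a_{K+1}/a_K]$, where $\mathbb P(K=k)$ is proportional to $a_k(u/4)^k/k!$. The variable $K$ is stochastically increasing in $u$, and $a_{k+1}/a_k$ is nonincreasing in $k$. So the derivative is nonincreasing. ∎

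Let $V$ be admissible. Lemma 1 shows that $\phi(0,\sqrt u)$ is concave in $u$. For $g>0$, the right side of (7) equals
$$
\text{const}-\frac{y^2}{2gd}+\frac1g\log\int e^{yz/d}\,e^{g\phi(s,z)-z^2/(2d)}\,dz .
$$
Thus Lemma 1 also shows that (7) preserves concavity in $y^2$. The case $g=0$ follows by letting $g\downarrow0$.

Consequently $\phi_y(s,y)/y$ is nonincreasing on $y>0$, for every $s$. With $\chi(s)=\phi_{yy}(s,0)$ we obtain
$$
\phi(s,y)-\phi(s,0)\le\int_0^{|y|}\min(\chi(s)z,1)\,dz .\tag{9}
$$

### 3.2 Concavity in the self-overlap

We proceed in four steps. We write $\mathcal P=\mathcal P_{\nu,g}$ and omit $V$ from the notation.

***1) A lower bound on $\chi$.*** Let $s\in[2\delta_0,1-2\delta_0]$ and $\delta=\delta_0/(1+\beta)$. Take a positive random spin whose square is uniform on $[s-\delta,s+\delta]$. Its density is at most $1/\delta$, its second moment is $s$, and its mean $\bar m$ satisfies $\bar m^2\ge s-\delta\ge\delta_0$. By Jensen's inequality,
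$$
\phi(0,y)\ge\bar my-\frac{\nu s}2-\max_{|u-s|\le\delta_0}v(u)+\frac{\log\delta}\beta .
$$
The recursion (7) preserves order, and by time $s$ it adds $\frac{\bar m^2}2\int_0^sg$ to an affine function of slope $\bar m$. Also $(s-\bar m^2)\int_0^sg\le\delta\beta\le1$. Hence
$$
\mathcal P(s)+\phi(s,y)-\phi(s,0)\ge\bar my-K,\tag{10}
$$
$$
K=\frac12+\max_{|u-s|\le\delta_0}v(u)+\frac1\beta\log\frac{1+\beta}{\delta_0}.
$$
Taking $y=0$ gives $F_\beta(s)\ge-K$. In the other direction, (2) gives $F_\beta\le1-\inf v+\beta^{-1}\log2$.

By (9), the left side of (10) is at most $\mathcal P(s)+\chi(s)y^2/2$. So $\chi(s)>0$, and the choice $y=\bar m/\chi(s)$ yields
$$
\chi(s)\ge\frac{\delta_0}{2(\mathcal P(s)+K)} .\tag{11}
$$

***2) Every tangent of $\mathcal P$ bounds $F_\beta$ on its right.*** Since $\phi_y(s,0)=0$, the function $\mathcal P$ is $C^1$, with
$$
\mathcal P'(s)=\frac12\Big(\chi(s)+\nu-\int_0^sg\Big).
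$$
The truncation $\tilde g=g\mathbf 1_{[0,s)}$ is again nonincreasing. By (7) and (8),
$$
\mathcal P_{\nu,\tilde g}(s+d)=\mathcal P(s)+\mathbb E\phi(s,\sqrt dZ)-\phi(s,0)+\frac d2\Big(\nu-\int_0^sg\Big).
$$
The right side of (9) equals $\frac{\chi}2y^2-\frac1{2\chi}(\chi|y|-1)_+^2$. Theorem 1 therefore gives, for $0<s<s+d<1$,
$$
F_\beta(s+d)\le\mathcal P(s)+d\,\mathcal P'(s)-J(\chi(s),d),\tag{12}
$$
where
$$
J(\chi,d)=\tfrac12\mathbb E\big(\sqrt{\chi d}\,|Z|-\chi^{-1/2}\big)_+^2 .
$$
The function $J$ is positive and increasing in both arguments. No optimality of $(\nu,g)$ has been used.

***3) Choosing the tangent.*** Fix $0<q_1<q<q_2<1$ and $\eta\in(0,1)$. Let $\ell$ be the affine function with $\ell(q_1)=F_\beta(q_1)$ and $\ell(q)=F_\beta(q)+\eta$. By Theorem 1 we can choose $(\nu,g)$ with $\mathcal P(q)<\ell(q)$. By the same theorem, $\mathcal P(q_1)\ge\ell(q_1)$.

Apply the mean value theorem between $q$ and the last zero of $\mathcal P-\ell$ before $q$. It gives $s\in(q_1,q)$ with
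$$
\mathcal P(s)<\ell(s),\qquad\mathcal P'(s)<\ell'(s).
$$
Since $\mathcal P(s)\le\sup F_\beta+1$, (11) gives $\chi(s)\ge\chi_0>0$. The constant $\chi_0$ does not depend on $\eta$, and it can be chosen uniformly over $\beta\ge1$.

Now (12) gives $F_\beta(q_2)\le\ell(q_2)-J(\chi_0,q_2-q)$. Letting $\eta\downarrow0$,
$$
F_\beta(q_2)\le F_\beta(q_1)+\frac{q_2-q_1}{q-q_1}\big(F_\beta(q)-F_\beta(q_1)\big)-J(\chi_0,q_2-q).\tag{13}
$$

***4) Zero temperature.*** For $w\in[0,1)^n$ and $\epsilon\in(0,1)$, consider the move
$$
m_i'=\operatorname{sgn}(m_i)\sqrt{(1-\epsilon)m_i^2+\epsilon w_i},\tag{14}
$$
with $\operatorname{sgn}0=1$. It gives $q(m')=(1-\epsilon)q(m)+\epsilon\langle w\rangle$ and changes $h$ by at most $\|W\|\sqrt\epsilon$. By convexity, it raises $\langle V\rangle$ by at most $\epsilon(\langle v(w)\rangle-\inf v)$.

Taking $w$ constant shows that $M_n$ is equicontinuous on compact subsets of $(0,1)$, with a modulus proportional to $1+\|W\|$. Since the cube has volume $2^n$,
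$$
F_\beta(q)\le\liminf_n\mathbb EM_n(q)+\beta^{-1}\log2 .
$$

Conversely, apply (14) to a near maximizer in (3), with $w$ ranging over $[q-\delta,q+\delta]^n$ for a small fixed $\delta$. For large $n$, at least half of these $w$ put $m'$ in any prescribed window around $q$. Since $|dm_i'/dw_i|\ge\epsilon/2$, the resulting points fill a volume of at least $\frac12(\epsilon\delta)^n$. Thus
$$
F_\beta(q)\ge\limsup_n\mathbb EM_n(q)-o_\epsilon(1)+\beta^{-1}\log(\epsilon\delta).
$$
Let $\beta\to\infty$ and then $\epsilon\to0$. The limit (3) exists and equals $\lim_{\beta\to\infty}F_\beta(q)$.

This last step also works for any $v$ continuous on $[0,1]$, with uniform continuity in place of convexity.

We have arrived at the main result.

**Theorem 2.** *For every admissible $V$ and every $\beta\in(0,\infty]$, the function $q\mapsto F_\beta(q;V)$ is finite and strictly concave on $(0,1)$.*

*Proof.* For finite $\beta$, finiteness is in step 1 and strict concavity is (13). As $\chi_0$ is uniform over $\beta\ge1$, step 4 carries both to $\beta=\infty$. ∎

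### 3.3 Consequences and a counterexample

**Corollary 1.** *Let $V$ be admissible, let $\mu\in\mathbb R$, and consider the energy $h(m)-\langle V(m)\rangle-\mu q(m)$.*

*(a) There is a jointly continuous function $q_*(\beta,\mu)\in(0,1)$, for $0<\beta<\infty$, with the following property. For each $\epsilon>0$, w.h.p. the Gibbs mass of $\{|q(m)-q_*|>\epsilon\}$ is exponentially small in $n$.*

*(b) There is a continuous function $q_*(\infty,\mu)\in[0,1]$ with the following property. For each $\epsilon>0$ there is $\delta>0$ such that w.h.p. every $m$ with energy within $\delta$ of the supremum has $|q(m)-q_*|\le\epsilon$.*

*Proof.* (a) The volumes of $\{q(m)\le\epsilon\}$ and $\{q(m)\ge1-\epsilon\}$ decay at an exponential rate that diverges as $\epsilon\to0$. These sets are therefore negligible, and $F_\beta(q)-\mu q$ tends to $-\infty$ at both ends. By Theorem 2 it has a unique maximizer $q_*$. Cover the remaining range by finitely many windows and apply Gaussian concentration to each.

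For continuity, note that $\beta F_\beta(q)$ is finite and convex in $\beta$, hence continuous in $\beta$. Pointwise convergence of concave functions is locally uniform, so the maximizers converge.

(b) Extend $F_\infty$ to $[0,1]$ by its limits, allowing $-\infty$ at $1$. Then $F_\infty(q)-\mu q$ has a unique maximizer, which is continuous in $\mu$. By step 4, $M_n\to F_\infty$ in probability, uniformly on compact subsets of $(0,1)$.

It remains to control the ends. Jensen's inequality and a constant vector give $|M_n(q)+v(q)|\le\|W\|q/2$. For $q\ge1-\epsilon$, the move (14) with $w=0$ gives $M_n(q)\le M_n(1-\epsilon)+O(\sqrt\epsilon)$ w.h.p. The claim follows. ∎

Ordinary convexity of $V$ cannot replace admissibility.

**Proposition 1.** *For every $L>0$, the function $F_\infty(\cdot\,;L|m|)$ is not concave.*

*Proof.* Put $A(q)=F_\infty(q;L|m|)+Lq$. This is the limiting maximum of $h(m)-L\langle|m|-m^2\rangle$ at self-overlap $q$. We have $A(0+)=0$ and $A(1-)=P_*$, so concavity would force $A(q)\ge P_*q$.

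Fix $\epsilon\le\frac12$ and write $m=m'+m''$, where $m''$ keeps the coordinates of size at most $\epsilon$. Let $q''=q(m'')$. On $\|W\|\le3$,
$$
h(m)-L\langle|m|-m^2\rangle\le h(m')+3\sqrt{qq''}-\frac{Lq''}{2\epsilon}\le h(m')+\frac{9\epsilon q}{2L}.
$$
The vector $m'$ has at most $\alpha n$ nonzero entries, where $\alpha=q/\epsilon^2$. By a union bound, w.h.p. all principal submatrices of $W$ of this size have norm $O(\sqrt{\alpha\log(1/\alpha)})$ for small $\alpha$. Letting $q\to0$ and then $\epsilon\to0$ gives $\limsup_{q\to0}A(q)/q\le0$, a contradiction. ∎

### 3.4 A closed form bound on the ground state energy

To apply our results to the published constants we need $P_*>0.745$. The next bound gives this without numerical evaluation of the Parisi formula. It inserts the martingale of Eldan and Naor [20] into the martingale lower bound that underlies [10, 11].

**Proposition 2.**
$$
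P_*\ge\int_0^1\sqrt{\cos(\pi\tau/2)}\,d\tau=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.7627\ldots
$$

*Proof.* By [6], $P_*=\lim_{\beta\to\infty}\inf_g\mathcal P_{0,g}(1)$, where now $\phi(0,y)=\beta^{-1}\log(2\cosh\beta y)\ge|y|$.

Let $X$ be a Brownian motion and let $N_\theta=\mathbb E[\operatorname{sgn}X_1\mid X_\theta]$. Then $\mathbb EN_\theta^2=\frac2\pi\arcsin\theta$, and the integrand of $N$ with respect to $X$ has constant mean $\sqrt{2/\pi}$. Set
$$
\theta(\tau)=\sin\frac{\pi\tau}2,\qquad M_\tau=N_{\theta(\tau)},\qquad\tilde X_\tau=\int_0^\tau\theta'(s)^{-1/2}\,dX_{\theta(s)} .
$$
Then $\tilde X$ is a Brownian motion, and $M$ is a martingale with $|M|\le1$ and $\mathbb EM_\tau^2=\tau$. Moreover,
$$
\mathbb EM_1\tilde X_1=\int_0^1\sqrt{2\theta'(\tau)/\pi}\,d\tau=\int_0^1\sqrt{\cos(\pi\tau/2)}\,d\tau .
$$

Let $\gamma(\tau)=g(1-\tau)$ and $Y_\tau=\tilde X_\tau+\int_0^\tau\gamma(s)M_s\,ds$. By Itô's formula, $\phi(1-\tau,Y_\tau)$ has drift $\gamma(M\phi_y-\phi_y^2/2)\le\gamma M^2/2$. Therefore
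$$
\mathcal P_{0,g}(1)\ge\mathbb E|Y_1|-\int_0^1\tau\gamma\,d\tau\ge\mathbb EM_1Y_1-\int_0^1\tau\gamma\,d\tau=\mathbb EM_1\tilde X_1 .\qquad∎
$$

## 4 Algorithmic implications

### 4.1 Radial loss landscape

In (1), the energy sits inside a logarithm and the barrier sits outside. To separate them we need a duality statement. For $q\in(0,1)$ and $b>B(\sqrt q)$, define
$$
e_n(q,b)=\sup\{h(m):q(m)=q,\ \langle B(m)\rangle\le b\},
$$
$$
\mathcal E(q,b)=\inf_{a\ge0}\big(F_\infty(q;aB)+ab\big).
$$
The set of such pairs $(q,b)$ is convex. Each $aB$ is admissible, so Theorem 2 makes $\mathcal E$ jointly concave. Testing with multiples of sign vectors and using $\mathbb E\|W\|\to2$ gives
$$
P_*q\le\mathcal E(q,b)\le q .\tag{15}
$$

**Lemma 2.** *$e_n(q,b)\to\mathcal E(q,b)$ in probability.*

*Proof.* The upper bound follows from $e_n(q,b)\le M_n(q;aB)+ab$.

For the lower bound, fix $b'\in(B(\sqrt q),b)$, $\rho\in(0,1)$ and $\beta\ge1$. Let $B_\rho(m)=B(\rho m)$, a bounded potential with $B_\rho\le B$. Put $F(a)=F_\beta(q;aB_\rho)$ for $a\in\mathbb R$.

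*$F$ is differentiable.* It is convex by (2). The inequality
$$
\partial_a^2\phi+\beta(\partial_a\phi)^2\le\beta\|B_\rho\|_\infty^2
$$
holds at $s=0$. A step of (7) replaces $\partial_a\phi$ by its mean under a tilted measure. It replaces $\partial_a^2\phi$ by its mean plus $g$ times the variance of $\partial_a\phi$. Since $g\le\beta$, the inequality persists.

By Theorem 1, $F$ is thus an infimum of functions with a common upper bound on their second derivatives. A function that is both convex and semiconcave is differentiable.

*Choice of the multiplier.* Apply (10) with $y=0$ and $\delta_0$ small. It shows that $F(a)+ab'\to\infty$ as $a\to\infty$, uniformly in $\beta\ge1$. Let $a$ minimize this function on $[0,\infty)$. Then $a$ is bounded uniformly in $\beta$, and $b_a=-F'(a)$ satisfies
$$
b_a\le b',\qquad ab_a=ab' .
$$

*A good configuration.* Given $\eta>0$, choose $\delta>0$ with $F(a\pm\delta)\le F(a)\mp\delta b_a+\delta\eta/2$. Take a sufficiently narrow window in (2). By Chernoff's bound and Gaussian concentration, w.h.p. the set $\{|\langle B_\rho\rangle-b_a|>\eta\}$ contributes an exponentially small fraction of the integral.

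The cube has volume $2^n$. So w.h.p. there is $m$ with $|q(m)-q|\le\eta$, $\langle B_\rho(m)\rangle\le b'+\eta$ and
$$
h(m)\ge F(a)+ab'-\beta^{-1}\log2-(1+a)\eta .
$$
As $\beta\to\infty$, $F(a)\to F_\infty(q;aB_\rho)\ge F_\infty(q;aB)$. The convergence is uniform for bounded $a$, because these functions are uniformly Lipschitz in $a$. Hence
$$
h(m)\ge\mathcal E(q,b')-o_\beta(1)-O(\eta).
$$

*Restoring the constraints.* The point $\rho m$ has $\langle B\rangle\le b'+\eta$. A move (14) with $\epsilon=O(1-\rho+\eta)$ returns its self-overlap to $q$. This raises $\langle B\rangle$ by $O(\epsilon)$, so $\langle B\rangle\le b$ when $1-\rho$ and $\eta$ are small. The total change in $h$ is $O(\sqrt{1-\rho+\eta})$.

Finally let $\eta\to0$, $\beta\to\infty$, $\rho\to1$ and $b'\to b$, in this order. ∎

**Theorem 3.** *The function $\xi$ is strictly increasing on $[0,1]$ and strictly concave in $r^2$. Under (5) and for every $t>0$, the profiles $p_t$ on $(0,1]$ and $\bar p_t$ on $(0,1)$ are finite and strictly convex in $r^2$. Each has exactly one local minimum, and its location is a continuous nondecreasing function of $t$.*

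*Proof.* By (6), $\xi$ is continuous at $0$ and $1$, so its strict concavity follows from Theorem 2. Round a point of the cube to independent signs with means $m_i$. The expected energy changes by at most $\max_i|W_{ii}|=o(1)$, so $\xi(r)\le P_*=\xi(1)$. A strictly concave function that is maximal at its right endpoint is strictly increasing.

By concavity $\xi(r)\ge P_*r^2$, so (5) makes $p_t$ finite. In the variable $q=r^2$, it is the sum of the strictly convex function $-t\sqrt q$ and minus the logarithm of a positive concave function.

For the full loss,
$$
\inf_{q(m)=q}f_t(m)=-t\sqrt q+\inf_{b>B(\sqrt q)}\Big(b-\log\big(e_n(q,b)-\lambda q+\kappa\big)\Big).
$$
W.h.p. only a bounded range of $b$ matters. Since $e_n$ is nondecreasing in $b$, rounding $b$ up to a finite grid costs at most the mesh. Lemma 2, (5) and (15) now give
$$
\bar p_t(\sqrt q)=-t\sqrt q+\inf_{b>B(\sqrt q)}\Big(b-\log\big(\mathcal E(q,b)-\lambda q+\kappa\big)\Big).
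$$
The expression under the infimum is jointly convex in $(q,b)$. Its infimum over $b$ is therefore convex in $q$, and $\bar p_t$ is strictly convex in $q$.

Near $r=0$ both profiles equal $-\log\kappa-tr+O(r^2)$, and $\bar p_t(r)\to\infty$ as $r\to1$. So each attains its minimum, which is its only local minimum. Uniqueness gives continuity in $t$. Monotonicity holds because $t$ enters only through $-tr$. ∎

### 4.2 Full loss landscape

Theorem 3 concerns the best point on each sphere. We now show that many other points are local minima.

**Theorem 4.** *Assume (5) and fix an energy $\theta$ with $\max(0,\lambda-\kappa)<\theta<P_*$. There is $c>0$ such that, for every $\epsilon>0$, there is $t_0$ with the following property. W.h.p., for all $t\ge t_0$, at least $e^{cn}$ orthants contain a local minimum $m$ of $f_t$ satisfying*
$$
q(m)\ge1-\epsilon,\qquad|h(m)-\theta|\le\epsilon,\qquad|h(\operatorname{sgn}m)-\theta|\le\epsilon,
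$$
$$
f_t(m)-\min f_t\ge\log\frac{P_*-\lambda+\kappa}{\theta-\lambda+\kappa}-\epsilon .
$$

For the published constants, this covers every $\theta\in(0.745,P_*)$.

*Proof.* We work on the event $\|W\|\le3$, on which $S\le\bar S:=\frac32+\kappa$. Put $s_0=(\theta-\lambda+\kappa)/2>0$.

Let $A_t=\min_{0\le r<1}(-tr+B(r))$, attained at $r_t$. Then $r_t\to1$ as $t\to\infty$, and testing $r=1-1/t$ gives $A_t\le-t+1+\log t$. By Jensen's inequality,
$$
f_t(m)\ge A_t-\log S(m).\tag{16}
$$
Every point with $f_t\le A_t-\log s_0$ therefore satisfies
$$
S\ge s_0,\qquad1-\sqrt q\le\frac{1+\log(t\bar S/s_0)}t .\tag{17}
$$

***1) A local minimum near every vertex of energy about $\theta$.*** Let $\sigma$ be a sign vector with $|h(\sigma)-\theta|\le s_0/2$. For large $t$ we have $S(r_t\sigma)\ge s_0$, so $f_t(r_t\sigma)\le A_t-\log s_0$.

Minimize $f_t$ over the cell $\{m:\frac12\le\sigma_im_i<1\text{ for all }i\}$. The minimum is attained because sublevel sets are compact, and the minimizer $m$ satisfies (17). If all $|m_i|>\frac12$, then $m$ is a local minimum of $f_t$ and we stop.

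Otherwise $\sigma_im_i=\frac12$ for some $i$, and minimality gives
$$
0\le n\sigma_i\partial_if_t=-\frac t{2\sqrt q}-\frac{\sigma_i(Wm)_i-\lambda}{S}+\frac43 .
$$
Replace $m_i$ by $-m_i$. This preserves $q$ and $\langle B\rangle$. For large $t$, it increases $nS$ by
$$
-\sigma_i(Wm)_i+\frac{W_{ii}}2\ \ge\ s_0\Big(\frac t2-\frac43\Big)-\lambda-\frac32\ \ge\ \frac{s_0t}4 .
$$
So $f_t$ drops by at least $s_0t/(4n\bar S)$. Minimize over the new cell and repeat.

By (16), the total drop is at most $\log(\bar S/s_0)$. The procedure therefore stops after $O(n/t)$ flips, at a local minimum $m$. By (17),
$$
\langle(m-\operatorname{sgn}m)^2\rangle\le1-q(m)=O(t^{-1}\log t).
$$
Then (6) shows that $h(m)$ and $h(\operatorname{sgn}m)$ differ from $h(\sigma)$ by $o_t(1)$, uniformly in $n$ and $\sigma$.

***2) Counting.*** Let $\sigma^*$ be a ground state. Choose $p\in(0,\frac12)$ with $(1-2p)^2P_*=\theta$, and obtain $\sigma$ by flipping each coordinate of $\sigma^*$ independently with probability $p$.

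Given $G$, the mean of $h(\sigma)$ is $(1-2p)^2h(\sigma^*)+O(|\operatorname{tr}W|/n)$, which tends to $\theta$ in probability. Its variance is $O(1/n)$ by the Efron–Stein inequality. So w.h.p. over $G$, the vertices with energy within any fixed tolerance of $\theta$ have probability at least $\frac12$.

Each vertex has probability at most $(1-p)^n$. For large $t$, a Hamming ball of radius $O(n/t)$ thus has probability at most $(1-p)^{n/2}$. Step 1 consequently produces local minima in at least $\frac12(1-p)^{-n/2}$ distinct orthants.

***3) Loss values.*** For these minima, (16) gives
$$
f_t(m)\ge A_t-\log\big(h(\sigma)-\lambda+\kappa+o_t(1)\big).
$$
On the other hand,
$$
\min f_t\le f_t(r_t\sigma^*)=A_t-\log\big(h(\sigma^*)-\lambda+\kappa+o_t(1)\big).
$$
Taking the tolerance small and $t_0$ large completes the proof. ∎

## 5 Conclusion

For bounded spins in zero field, SK couplings preserve concavity in the self-overlap whenever the potential is convex in the squared spin. The proof has two ingredients. The Parisi recursion preserves concavity in the squared field, and switching off the order parameter turns each tangent of a Parisi bound into a new upper bound.

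For CLuP-SK, this proves the radial unimodality observed in [2], for the exact limiting profiles and all $t>0$. It also shows that the property is shared by every choice of constants satisfying (5). For large $t$ it coexists with exponentially many local minima whose loss exceeds the optimum by a constant. A proof that CLuP-SK approaches $P_*$ would therefore have to use its initialization or its schedule in $t$. Whether it does approach $P_*$ is not settled here.
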